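\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Universal Lossless Codes and Round Complexity for Action-Dependent
Source Coding with Free Probing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In source coding with action-dependent side information, the known optimal
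codes are tailored to the measurement channel and the cost budget of the
decoder. This paper shows that, in finite-alphabet memoryless models, lossless
reconstruction needs no such tailoring if the decoder may probe the source
symbols in an order of its choice and use earlier outcomes. One deterministic
encoder, which knows only the source alphabet, emits a stream whose prefixes
attain the optimal rate for every source distribution, measurement channel and
budget, with polynomially vanishing redundancy. For lossy reconstruction, an
encoder that knows only the source and a test channel attains the single-letter
rate of that test channel for all measurement channels and action maps at once.
The amount of adaptivity required is also characterized. When $k\ge2$ lossless
decoders share a message and have $r$ rounds of probing each, the worst-case
ratio of the best common rate to the largest individual rate lies between
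$((k+1)/2)^{1/r}$ and $(8k\ln k)^{1/r}$. When all decoders must follow the same
fixed order, it equals $k$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} source coding with action-dependent side information
\cite{permuter}, the decoder pays for measurements of the source, and the
message of the encoder helps it decide which ones to buy. The
rate-distortion-cost function was found in \cite{permuter}. Trillingsgaard,
Simeone, Popovski and Larsen \cite{tspl} gave an algorithm that computes it, and
a two-stage code made of an action code and one Wyner-Ziv code per action. Both
stages are tuned to the budget of the decoder and to its measurement device,
which we call its \emph{machine}. This is a real restriction when data are
stored or broadcast for readers whose equipment is not known in advance. Here we
ask whether the tuning is necessary.

For lossless coding without actions it is not. A single random hash of the
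source serves all side information channels, and weaker channels simply need a
longer prefix of it \cite{sw,sgarro,ck,draper}. With actions, however, the
message has to say something useful about a symbol \emph{before} the symbol is
measured, and advice meant for one machine can be wasteful for another. Chia,
Asnani and Weissman \cite{chia} found the optimal lossless rate for several
decoders whose actions are functions of the message. In their code, all action
sequences are described to all decoders. It is also known that a single decoder
gains nothing by adapting its actions to past measurements \cite{choudhuri}; see
\cite{ahmadi} for adaptive actions in cascade models.

Our first contribution is to show that universality is fully restored once each
decoder may choose the order in which it probes the symbols. This freedom is of
no use to a single decoder with a known machine (Proposition~\ref{prop:conv}).
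Yet it allows one encoder to attain the optimal lossless rate for all
finite-alphabet memoryless sources, machines and budgets simultaneously, each
decoder reading only the prefix that it needs (Theorem~\ref{thm:lossless}). The
result is derived from a lossy coding theorem in which the encoder depends on
the test channel $P_{U|X}$ and on $H(U|X)$, but not on the machine, and contains
no action codebook (Theorem~\ref{thm:main}). The lossless result extends to
arbitrary blockwise acquisition procedures, and to transmission over a broadcast
channel, where it generalizes a theorem of Tuncel \cite{tuncel}.

Our second contribution is the tradeoff between rate and rounds of probing
(Theorem~\ref{thm:rounds}). For $k$ lossless decoders with $r$ rounds each, the
worst-case price of sharing one message is a factor $k^{(1+o(1))/r}$ in rate,
where $o(1)\to0$ as $k\to\infty$, uniformly in $r$. The factor is found exactly
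for $r\le2$ and for $k=2$. The converse allows nonlinear codes and
data-dependent probing orders. It also shows that the factor is $k$ in the model
of \cite{chia}, and remains $k$ if the actions are adaptive but the order is
fixed.

Several ingredients have precedents. Two receivers decode a chain of blocks in
opposite directions in \cite{marton}. Chaining gives universal polar codes in
\cite{hassani,ye}, and related constructions occur in zero-error theory
\cite{gkv,simonyi}. Sums of which each receiver can cancel all terms but one are
the basis of coded caching \cite{man}, and appear with fixed actions in
\cite[Remark 3.3]{chia}. Sums of shifted strings are used in \cite{zigzag}.
Freezing a hash of the description follows \cite{osrb,asym}. Our converse for
$r$ rounds adapts the acyclic-subgraph bound of index coding \cite{index},
averaged over orders as in \cite{yma}, with exponential clocks as in \cite{bns}.

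Section~\ref{sec:background} gives the model and the known rates.
Section~\ref{sec:code} presents the universal code, and
Section~\ref{sec:rounds} treats a limited number of rounds. An example is worked
out in Section~\ref{sec:example}. Two longer proofs are in the appendices.

\subsection{Notation}
All alphabets are finite and $|\cX|\ge2$. For integers $a\le b$ we write
$[a,b]=\{a,\ldots,b\}$. Logarithms are in base two, except for $\ln$, and $h_2$
is the binary entropy function. The type of a sequence is its empirical pmf, and
$\hat H$ denotes entropy computed from a type. Distances between pmfs are
$\ell_1$ distances. Blocks of symbols are in boldface, and $\oplus$ is bitwise
addition modulo two.

\section{Background}
\label{sec:background}
This section defines the decoders that we allow and collects the rates against
which our codes are measured.

\subsection{System Model}
The source $X^n$ is i.i.d.\ with pmf $P_X$. A \emph{machine} consists of an
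action alphabet $\cA$, an output alphabet $\cY$, a channel $W(y|x,a)$ and a
nonnegative cost function $\Delta(a)$ with minimum zero and maximum
$\Delta_{\max}$.

An encoder is a deterministic map from $\cX^n$ to a binary string, called the
\emph{stream}, which is padded with zeros when needed. A decoder of rate $R$
receives the first $\lfloor nR\rfloor$ bits of the stream, denoted by $M$. It
then probes every position exactly once. Probing position $i$ with action $A_i$
costs $\Delta(A_i)$ and returns $Y_i\sim W(\cdot|X_i,A_i)$, generated with fresh
noise. Probing proceeds in rounds. In each round the decoder selects a possibly
empty set of unprobed positions, and their actions, as a function of $M$ and of
the outputs of earlier rounds. Finally it forms $\hat X^n$ from $(M,Y^n)$. The
decoder knows $P_X$ and its own machine, and sends nothing to the encoder.

A \emph{free-order} decoder is subject to no further restriction. An
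\emph{$r$-round} decoder uses at most $r$ rounds. A \emph{fixed-order} decoder
probes position $i$ in round $i$. The decoders of \cite{permuter,tspl,chia} have
one round, and those of \cite{choudhuri} are fixed-order.

A sequence of codes has cost $C$ if
$\limsup\frac1n\sum_i\E[\Delta(A_i)]\le C$. It has distortion $D$, for a finite
distortion measure $d$, if $\limsup\frac1n\sum_i\E[d(X_i,\hat X_i)]\le D$. It is
\emph{lossless} if $\Pr[\hat X^n\ne X^n]\to0$.

\subsection{Rate-Distortion-Cost Function}
A \emph{test channel} $P_{U|X}$ and an \emph{action map} $\eta:\cU\to\cA$ define
$A=\eta(U)$, the pmf
\begin{align}
P_{X,U,Y}(x,u,y)=P_X(x)P_{U|X}(u|x)W(y|x,\eta(u)),
\label{eq:pmf}
\end{align}
and the rate
\begin{align}
J=I(X;A)+I(X;U|A,Y)=H(A)+H(U|A,Y)-H(U|X).
\label{eq:J}
\end{align}
The second equality holds because $H(U|X)=H(A|X)+H(U|X,A,Y)$.

\begin{lemma}[{\cite[Theorem 1]{permuter}, \cite[Theorem 1]{chia}}]
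\label{lem:pw}
Let the encoder know the source and the machine, and let the decoder have one
round. The infimum $R(D,C)$ of the rates with distortion $D$ and cost $C$ is the
minimum of $J$ over all finite $\cU$ and all $P_{U|X}$, $\eta$ and
$\hat x(u,y)$ with $\E[d(X,\hat x(U,Y))]\le D$ and $\E[\Delta(A)]\le C$. The
infimum of the lossless rates with cost $C$ is
\begin{align}
R(C)=\min\{I(X;A)+H(X|A,Y)\}=H(X)-\max I(X;Y|A),
\label{eq:RC}
\end{align}
where both optimizations are over $P_{A|X}$ with $\E[\Delta(A)]\le C$.
\end{lemma}

These functions remain the right benchmarks for free-order decoders. The next
statement extends the fixed-order result of \cite{choudhuri}.

\begin{proposition}
\label{prop:conv}
Let $M$ be a finite-valued random variable such that $(X^n,M)$ is independent of
the noise of the machine. Suppose that a free-order decoder with input $M$ has
expected cost at most $nC$. If its expected distortion is at most $nD$, then
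$I(X^n;M)\ge nR(D,C)$. If its block error probability is $P_e$, then
$I(X^n;M)\ge nR(C)-1-nP_e\log|\cX|$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Several Decoders}
Suppose that $k$ decoders receive the same message and that each must recover
$X^n$ losslessly. Decoder $\theta\in[1,k]$ has its own machine and budget
$C_\theta$, and sees only its own measurements. Let $R_\theta(C_\theta)$ be its
individual rate \eqref{eq:RC}. Let $R^{(r)}$ be the infimum of the common rates
when all decoders have $r$ rounds and the encoder knows the source and all
machines and budgets. The function \eqref{eq:RC} is right-continuous in $C$ by
compactness, so Proposition~\ref{prop:conv} gives
$R^{(r)}\ge\max_\theta R_\theta(C_\theta)$. The case $r=1$ is known, and we need
it only without costs.

\begin{lemma}[{\cite[Theorem 1 and Remark 2.1]{chia}}]
\label{lem:chia}
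Without cost constraints, and with $A=(A_1,\ldots,A_k)$,
\begin{align}
R^{(1)}=\min_{P_{A|X}}\Big\{I(X;A)+\max_\theta H(X|A,Y_\theta)\Big\}.
\end{align}
\end{lemma}

\section{Universal Code Design}
\label{sec:code}
We first describe a way of storing many messages in the space of one. We then
apply it to lossy and to lossless coding.

\subsection{Layouts}
\label{sec:layouts}
The idea is easiest to see with two decoders. Split the source into blocks
$\bx_1,\ldots,\bx_r$. Let $f_1$ and $f_2$ be lossless encoders for the two
machines, padded to the same length, and send
\begin{align}
f_1(\bx_1),\quad f_2(\bx_1)\oplus f_1(\bx_2),\quad\ldots,\quad
f_2(\bx_{r-1})\oplus f_1(\bx_r),\quad f_2(\bx_r).
\label{eq:chain}
\end{align}
Decoder 1 recovers $\bx_1$ and computes $f_2(\bx_1)$. This uncovers $f_1(\bx_2)$
before $\bx_2$ has been probed, and the decoder continues to the right.
Decoder 2 does the same from the other end. A line has only two directions, so
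for more decoders we place the blocks in a lattice.

A \emph{layout} consists of a finite nonempty set $\cB\subset\mathbb{Z}^p$ of
\emph{blocks}, a finite family $\cE=\{e_\theta\}\subset\mathbb{Z}^p$ of
\emph{shifts}, and linear functions $w_\theta$ such that
\begin{align}
w_\theta(e_\theta)<w_\theta(e_{\theta'})\qquad\text{for all }\theta'\ne\theta.
\label{eq:extreme}
\end{align}
The points of $\cB+\cE$ are called \emph{slots}, and
$\lambda=|\cB+\cE|/|\cB|$ is the \emph{overhead}. Given binary strings
$F_{\theta,b}$ of equal length, with $F_{\theta,b}=0$ for $b\notin\cB$, slot $z$
stores
\begin{align}
S_z=\bigoplus_\theta F_{\theta,z-e_\theta}.
\label{eq:slot}
\end{align}

\begin{lemma}
\label{lem:sweep}
For every $\theta$ and $b\in\cB$, the string $F_{\theta,b}\oplus S_{b+e_\theta}$
is a sum of strings $F_{\theta',b'}$ with $w_\theta(b')<w_\theta(b)$.
\end{lemma}
\begin{proof}
The other terms of $S_{b+e_\theta}$ belong to the blocks
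$b'=b+e_\theta-e_{\theta'}$ with $\theta'\ne\theta$. Apply \eqref{eq:extreme}.
\end{proof}

Suppose that a decoder can compute all strings of a block once it has decoded
that block. By visiting the blocks in increasing order of $w_\theta$, it obtains
each $F_{\theta,b}$ before probing block $b$. Since the sums are bitwise, the
first $\ell$ bits of the slots give the first $\ell$ bits of these strings.

To analyze such a decoder we use the \emph{ideal experiment}, in which every
block is handed its correct string. Couple the real and ideal runs by giving
them the same noise. By induction on $w_\theta$, they coincide unless some block
fails in the ideal experiment. The error probability is therefore at most the
sum of the ideal error probabilities of the blocks.

We mostly use the \emph{parabolic layout}
\begin{align}
\cB=[1,\beta]^2,\qquad e_\theta=(\theta,\theta^2),\qquad
w_\theta(b)=b_2-2\theta b_1,\qquad\theta\in[0,k].
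\label{eq:parabola}
\end{align}
It satisfies \eqref{eq:extreme} because
$w_\theta(e_{\theta'})=(\theta'-\theta)^2-\theta^2$. Its overhead is
\begin{align}
\lambda\le(1+k/\beta)(1+k^2/\beta),
\label{eq:overhead}
\end{align}
which tends to one as $\beta\to\infty$ for every $k$.

\subsection{Coding for a Given Test Channel}
In lossy coding the decoder does not learn the source block, so the strings must
be functions of the description $U^n$ alone. A superposition code in the style
of \cite{permuter,tspl} is unsuitable, since its first layer is built for one
action map. We instead let the encoder sweep the layout in a direction of its
own. It uses its freedom in the choice of $U^n$ to make about $nH(U|X)$ stored
bits equal to zero, and these bits are not sent. This realizes the second
expression in \eqref{eq:J}.

Given a list of partitions of $\cU$, we call an action map \emph{listed} if its
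nonempty level sets form one of these partitions.

\begin{theorem}
\label{thm:main}
There are absolute constants $n_0$ and $c$ with the following property. Let
$n\ge n_0$. Fix a test channel $P_{U|X}$, a number $0\le h\le\log|\cU|$ and a
list of $k\le n^{1/16}$ partitions of $\cU$. Then there is an encoder, depending
only on these data, that serves
\begin{itemize}
\item every source $P_X$ with $H(U|X)=h$,
\item every machine with $|\cX||\cU||\cY|\le n^{1/9}$, and
\item every listed action map $\eta$,
\end{itemize}
in the following sense. A free-order decoder of rate at most
$J+cn^{-1/8}\log n$ outputs a sequence $\hat U^n$ such that, with probability at
least $1-2^{-n^{1/5}}$,
\begin{enumerate}
\item $A_i=\eta(\hat U_i)$ and $P_{U|X}(\hat U_i|X_i)>0$ for all $i$;
\item the joint type of $(X^n,\hat U^n,Y^n)$ is within $cn^{-1/8}$ of the pmf
\eqref{eq:pmf}.
\end{enumerate}
\end{theorem}

\begin{proof}
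We give the code and its rate here, and analyze its errors in
Appendix~\ref{app:main}. We may assume $|\cX||\cU|\le n^{1/9}$. For
$\theta\in[1,k]$, let $\eta_\theta$ send each letter of $\cU$ to its cell in the
$\theta$-th partition.

\emph{Blocks.} Use the layout \eqref{eq:parabola} with
$\beta=\lfloor n^{1/4}\rfloor$. Assign $N=\lfloor n/\beta^2\rfloor$ source
symbols $\bx_b$ to each block. Fewer than $\sqrt n$ positions are left over, and
$\lfloor\sqrt n\rfloor\le N\le2\sqrt n$ for large $n$. Put
\begin{align}
&\gamma=N^{-1/4},\qquad\delta=\gamma\log N,\qquad
\nu=\lceil N^{1/4}\log(N+1)\rceil,\nonumber\\
&\kappa=\max\{0,\lfloor N(h-5\delta)\rfloor\},\qquad
\bar\ell=\lceil N(\log|\cU|+1)\rceil.
\end{align}

\emph{Shells.} Let $\bx\in\cX^N$ contain each letter $x$ exactly $N_x$ times.
Replace each number $N_xP_{U|X}(u|x)$ by its floor or its ceiling, by a fixed
rule that keeps the sum over $u$ equal to $N_x$. The \emph{shell} $\cT(\bx)$ is
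the set of $\bu\in\cU^N$ having these joint counts with $\bx$. Pairs with
$P_{U|X}(u|x)=0$ have count zero.

Call a shell \emph{large} if it has at least $2^{N(h-4\delta)-\nu}$ elements.
Fix a function $\phi:\cU^N\to\{0,1\}^\kappa$ that maps every large shell onto
$\{0,1\}^\kappa$. Its existence is trivial if $\kappa=0$. Otherwise, a uniformly
random function fails with probability at most
$|\cX|^N2^\kappa\exp(-2^{N\delta-\nu})$, which is less than one for large $n$.

\emph{Strings.} Each block has a hash function
$g_b:\cU^N\to\{0,1\}^{\bar\ell}$, chosen in Appendix~\ref{app:main}. A
description $\bu_b$ of block $b$ determines $k+1$ strings of length $\bar\ell$.
The string $F_{0,b}$ is $\phi(\bu_b)$ followed by zeros. For $\theta\ge1$, the
string $F_{\theta,b}$ consists of the first $\bar\ell$ bits of the concatenation
of
\begin{itemize}
\item the type of $\ba=\eta_\theta(\bu_b)$, written with $\nu$ bits;
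\item the index of $\ba$ in its type class, written with
$\lceil N\hat H(\ba)\rceil$ bits;
\item the hash $g_b(\bu_b)$.
\end{itemize}
We call the first two fields the \emph{header}.

\emph{Encoding and decoding.} These are given in Algorithms~\ref{alg:enc} and
\ref{alg:dec}. When the encoder reaches block $b$, all terms of $S_{b+e_0}$
except $F_{0,b}$ are already fixed, by Lemma~\ref{lem:sweep}. Hence its search
succeeds whenever $\cT(\bx_b)$ is large. The decoder uses the index $\theta$ of
the partition induced by $\eta$, so that cells correspond to actions, and the
length
\begin{align}
\ell=\lceil N(H(A)+H(U|A,Y)+7\delta)\rceil.
\label{eq:ell}
\end{align}
Since $h\le H(A)+H(U|A,Y)\le\log|\cU|$, we have $\kappa\le\ell\le\bar\ell$ for
large $n$.

\emph{Rate.} The leftover positions take $O(\sqrt n\log n)$ bits. The rest of
the prefix read by the decoder has length
\begin{align}
|\cB+\cE|\,\ell-|\cB|\,\kappa=|\cB|\big(\ell-\kappa+(\lambda-1)\ell\big).
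\end{align}
By \eqref{eq:J}, $\ell-\kappa\le N(J+12\delta)+2$. By \eqref{eq:overhead},
$\lambda-1=O(n^{-1/8})$. Finally, $\ell=O(N\log n)$,
$\delta=O(n^{-1/8}\log n)$ and $|\cB|N\le n$. The rate is thus at most
$J+O(n^{-1/8}\log n)$, with an absolute implied constant.
\end{proof}

\begin{algorithm}[t]
\caption{Encoder}
\label{alg:enc}
\begin{algorithmic}
\FOR{$b\in\cB$ in increasing order of $w_0$}
\STATE Let $\bu_b$ be the first element of $\cT(\bx_b)$ for which the first
$\kappa$ bits of $S_{b+e_0}$ are zero. If there is none, take the first element
of $\cT(\bx_b)$.
\ENDFOR
\STATE For each leftover position $i$, write a letter $u_i$ with
$P_{U|X}(u_i|x_i)>0$.
\STATE Write bit 1 of all slots, then bit 2 of all slots, and so on, omitting
the first $\kappa$ bits of the slots in $\cB+e_0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Decoder with parameters $\theta$ and $\ell$}
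\label{alg:dec}
\begin{algorithmic}
\STATE Read the leftover letters $u_i$, output them, and probe their positions
with actions $\eta(u_i)$.
\STATE Read the first $\ell$ bits of every slot, taking omitted bits to be zero.
\FOR{$b\in\cB$ in increasing order of $w_\theta$}
\STATE Obtain the first $\ell$ bits of $F_{\theta,b}$ by Lemma~\ref{lem:sweep}.
\STATE Read $\ba$ from the header, take the corresponding actions and observe
$\by$.
\STATE Among the $\bu$ with $\eta_\theta(\bu)=\ba$ that match the available bits
of the hash, output the first minimizer of $\hat H(\bu|\ba,\by)$.
\STATE (If a step cannot be carried out, use fixed default actions and outputs.)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
For fixed $P_X$ and $P_{U|X}$ and large $n$, all partitions of $\cU$ can be
listed. With $\hat X_i=\hat x(\hat U_i,Y_i)$, the distortion and cost converge to
their values under \eqref{eq:pmf}. One stream therefore achieves the rate $J$
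for every machine, action map and distortion measure. It achieves $R(D,C)$ in
every problem for which $P_{U|X}$ is a minimizer in Lemma~\ref{lem:pw}. The
dependence on the test channel cannot be removed in general. Even without side
information, a stream that is optimal at two distortion levels exists only for
successively refinable sources, and not all sources are successively refinable
\cite{equitz}.
\end{rem}

\subsection{Lossless Coding}
For lossless reconstruction, a single test channel is nearly optimal in every
problem.

\begin{theorem}
\label{thm:lossless}
For every alphabet $\cX$ there are constants $n_1,c_1$ and a sequence of
encoders, all depending only on $\cX$, with the following property. Let
$n\ge n_1$ and $\alpha=1/(20|\cX|^2)$. For every $P_X$, every machine with
$|\cY|\le n^{1/12}$ and every $C\ge0$, there is a free-order decoder of rate at
most
\begin{align}
R(C)+c_1n^{-\alpha}\log n
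\end{align}
that recovers $X^n$ with probability at least $1-2^{-n^{1/5}}$, at an expected
cost per symbol of at most $C+c_1\Delta_{\max}n^{-1/8}$.
\end{theorem}
\begin{proof}
Let $L=\lfloor n^\alpha\rfloor$ and $U=(X,V)$, where $V$ is uniform on $[1,L]$
and independent of $X$. Then $H(U|X)=\log L$ for every $P_X$. Consider the
labelings of $\cU$ obtained by cutting $[1,L]$, separately for each $x$, into
$|\cX|+1$ consecutive and possibly empty intervals, and giving label $j$ to the
$j$-th interval. List the partitions that they induce. For large $n$ there are
at most $(L+1)^{|\cX|^2}\le n^{1/16}$ of them, and
$|\cX||\cU||\cY|\le|\cX|^2n^{1/80+1/12}\le n^{1/9}$. We use the encoder of
Theorem~\ref{thm:main}.

Fix a source, a machine and $C$, and take an optimal $P_{A|X}$ in \eqref{eq:RC}.
Keep the posteriors $P_{X|A=a}$ fixed and vary $P_A$. Then $I(X;Y|A)$ is linear,
and preserving $P_X$ and the cost imposes $|\cX|+1$ linear equations. Hence some
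optimizer uses at most $|\cX|+1$ actions.

For each of these actions except the cheapest, round $P_{A|X}(a|x)$ down to a
multiple of $1/L$. Give the remaining probability to the cheapest one. The cost
does not increase, and the pmf of $(X,A,Y)$ moves by at most $2|\cX|/L$. By the
continuity bound \eqref{eq:cont} in Appendix~\ref{app:main}, the quantity
$I(X;A)+H(X|A,Y)$ changes by $O(L^{-1}\log n)$, with a constant depending only
on $|\cX|$.

The rounded channel has the form $A=\eta(X,V)$ for a listed $\eta$. Since $U$
determines $X$, we have $J=I(X;A)+H(X|A,Y)$, which gives the rate. By item 1 of
Theorem~\ref{thm:main}, the first component of $\hat U_i$ is $X_i$ for all $i$.
Items 1 and 2 together give the cost.
\end{proof}

\begin{rem}
By Theorem~\ref{thm:lossless} and Proposition~\ref{prop:conv}, the optimal
common lossless rate for $k$ free-order decoders is exactly
$\max_\theta R_\theta(C_\theta)$. The probing order of each decoder can be fixed
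in advance. Only its actions need to depend on earlier measurements.
\end{rem}

\subsection{Extensions}
Lemma~\ref{lem:sweep} does not depend on how a block is measured. Lossless
universality therefore holds even for models whose optimal rate is unknown, such
as those with repeated probes or pooled tests.

An \emph{acquisition scheme} of length $N_0$ consists of a map
$f:\cX^{N_0}\to\{0,1\}^{\ell_0}$ and a randomized procedure. The procedure
receives $\ell_0$ bits, interacts with a source block in any manner, pays a
bounded cost and outputs an estimate of the block. Runs on different blocks use
independent randomness and noise. The error probability and the cost per symbol
of the scheme are evaluated with input $f(X^{N_0})$.

\begin{proposition}
\label{prop:blackbox}
For every $\cX$ there is a sequence of encoders, depending only on $\cX$, with
the following property. Fix any $P_X$, any rational $0<\epsilon\le1/4$, and any
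acquisition scheme with cost $C$ and error probability less than $\epsilon$.
Then $X^n$ can be recovered losslessly with cost $C$ at rate
\begin{align}
\frac{\ell_0+h_2(2\epsilon)}{N_0}+2\epsilon\log|\cX|+o(1),
\end{align}
by a decoder that accesses the source only by running the given procedure on
disjoint blocks, in an order of its choice.
\end{proposition}
\begin{proof}
Enumerate the countably many triples $(N_0,f,\epsilon)$. At length $n$ use the
first $k$ of them, where $k\to\infty$ so slowly that $k\le n^{1/16}$ and the
product $\Pi$ of their lengths $N_0$ is at most $n^{1/4}$. Use the layout
\eqref{eq:parabola} with $\beta=\lfloor n^{1/4}\rfloor$ and $F_{0,b}=0$. Let the
block length $N$ be the largest multiple of $\Pi$ with $\beta^2N\le n$. The fewer
than $n^{3/4}$ leftover symbols are sent uncoded at the start of the stream.

For triple $\theta$, view a block as $m=N/N_0$ sub-blocks. Color the words of
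$(\cX^{N_0})^m$ so that distinct words differing in at most $2\epsilon m$
sub-blocks get different colors. Greedy coloring needs at most
$2^{mh_2(2\epsilon)}|\cX|^{2\epsilon N}$ colors. Let $F_{\theta,b}$ consist of
the $m$ values of $f$ and the color of $\bx_b$, padded with zeros. Interleave the
slots bit by bit. Decoder $\theta$ reads each slot only up to the unpadded length
of its own strings. Since $\lambda\to1$, this gives the stated rate.

In the ideal experiment the $m$ runs on a block err independently. By
Hoeffding's inequality, more than $\epsilon m$ of them err with probability
$e^{-\Omega(\sqrt n)}$. Otherwise $\bx_b$ is the only word of its color that
differs from the estimate in at most $\epsilon m$ sub-blocks. A union bound over
the at most $\sqrt n$ blocks shows that the error probability vanishes. As costs
are bounded, the real cost per symbol exceeds the ideal one by $o(1)$.
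\end{proof}

The noiseless link can also be replaced by a noisy one. For machines with a
single action, the next result reduces to that of \cite{tuncel}.

\begin{proposition}
\label{prop:bc}
Let the encoder reach $k$ free-order decoders through $\lfloor\mu n\rfloor$ uses,
$\mu>0$, of a discrete memoryless broadcast channel with input $T$ and outputs
$O_1,\ldots,O_k$, whose noise is independent of the source and the machines.
Lossless recovery with costs $C_1,\ldots,C_k$ is possible if some $P_T$ satisfies
\begin{align}
R_\theta(C_\theta)<\mu I(T;O_\theta)\qquad\text{for all }\theta\in[1,k],
\end{align}
and only if some $P_T$ satisfies these inequalities with $\le$.
\end{proposition}
\begin{proof}
Choose $\epsilon>0$ and a parabolic layout with
$\lambda(R_\theta(C_\theta)+\epsilon)<\mu I(T;O_\theta)$ for all $\theta$. Let
$f_\theta$ be lossless codes from Lemma~\ref{lem:pw}, of length $N$ and rate
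$R_\theta(C_\theta)+\epsilon$. Give each slot $z$ a codebook of length
$\lfloor\mu N/\lambda\rfloor$, drawn i.i.d.\ from $P_T$ and indexed by the tuple
$(f_\theta(\bx_{z-e_\theta}))_{\theta\in[1,k]}$, with zeros for absent blocks.

As in Lemma~\ref{lem:sweep}, decoder $\theta$ knows all other entries of the
tuple in slot $b+e_\theta$ when it reaches block $b$. It thus faces an ordinary
random code of rate below $I(T;O_\theta)$. The layout is fixed, so the total
error probability vanishes as $N\to\infty$. If $|\cB|$ does not divide $n$, the
boundedly many leftover symbols are appended to the message $f_\theta$ of one
block for every $\theta$.

Conversely, let $P_T$ be the time-averaged input pmf. The channel outputs
$M_\theta$ of decoder $\theta$ satisfy $I(X^n;M_\theta)\le\mu nI(T;O_\theta)$.
Apply Proposition~\ref{prop:conv} along a subsequence on which $P_T$ converges.
\end{proof}

\section{Number of Rounds}
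\label{sec:rounds}
The decoders of Theorem~\ref{thm:lossless} use a growing number of rounds. To
quantify the loss when the number is limited, define
\begin{align}
\rho(k,r)=\sup\frac{R^{(r)}}{\max_\theta R_\theta(C_\theta)}.
\end{align}
The supremum is over all finite-alphabet sources and all $k$-tuples of machines
and budgets for which the denominator is positive.

\begin{theorem}
\label{thm:rounds}
For all $k\ge2$ and $r\ge1$,
\begin{align}
\Big(\frac{k+1}{2}\Big)^{1/r}\le\prod_{j=2}^k\frac{jr}{jr-1}\le\rho(k,r)\le
(8k\ln k)^{1/r}.
\label{eq:rho}
\end{align}
Moreover,
\begin{align}
\rho(k,1)=k,\qquad\rho(k,2)=\min_{m\in[0,k]}\Big\{m+\frac{k-m}{m+1}\Big\},\qquad
\rho(2,r)=1+\frac1r.
\label{eq:exact}
\end{align}
For fixed-order decoders, the corresponding supremum equals $k$.
\end{theorem}

In particular, for $0<\epsilon\le1$, a loss of at most a factor $1+\epsilon$ in
the worst case requires $\Theta(\epsilon^{-1}\log k)$ rounds, and this many
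suffice. The next two subsections prove the theorem.

\subsection{Achievability}
Let $e_1,\ldots,e_k$ be the unit vectors of $\mathbb{Z}^k$, let
$w_\theta(b)=-b_\theta$, and for $m\in[0,k(r-1)]$ let
\begin{align}
\cB_m=\Big\{b\in[0,r-1]^k:\ \sum_\theta b_\theta=m\Big\}.
\end{align}
This is a layout, and we denote its overhead by $\lambda_m$. Put
$F_{\theta,b}=f_\theta(\bx_b)$, where the $f_\theta$ are one-round lossless codes
from Lemma~\ref{lem:pw}, of length $N$ and rate
$\max_\theta R_\theta(C_\theta)+\epsilon$. By Lemma~\ref{lem:sweep}, decoder
$\theta$ can process all blocks with $b_\theta=r-s$ in round $s$. Leftover
symbols are sent uncoded and probed with a free action. As $N\to\infty$, the
error probability and the excess cost vanish. Hence
$\rho(k,r)\le\min_m\lambda_m$.

A slot in $\cB_m+\cE$ has coordinate sum $m+1$. All its coordinates lie in
$[0,r-1]$, except that one may equal $r$. For $0<v<1$ and
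$\Sigma=1+v+\cdots+v^{r-1}$, it follows that
\begin{align}
\sum_mv^m|\cB_m|=\Sigma^k,\qquad
\sum_mv^{m+1}|\cB_m+\cE|\le\Sigma^k+kv^r\Sigma^{k-1}.
\end{align}
Some $m$ therefore has $\lambda_m\le v^{-1}(1+kv^r/\Sigma)$. Set $v=e^{-t/r}$.
Then $v^r/\Sigma=(1-v)/(e^t-1)\le(t/r)/(e^t-1)$, and so
\begin{align}
r\ln\lambda_m\le t+\frac{kt}{e^t-1}.
\end{align}
Choose $e^t=1+2k\ln k$. Since $k-1/k\ge2\ln k$, we have $t\le2\ln k$, and the
last fraction is at most one. Thus $\lambda_m^r\le e(1+2k\ln k)\le8k\ln k$.

For $r=1$ we have $\lambda_0=k$. For $r=2$ we have $|\cB_m|=\binom km$ and
$|\cB_m+\cE|=\binom k{m+1}+m\binom km$, so that
$\lambda_m=m+(k-m)/(m+1)$. For $k=2$, the choice $m=r-1$ is the chain
\eqref{eq:chain}, with overhead $1+1/r$. For fixed-order decoders, concatenating
the $k$ individual messages gives a ratio of at most $k$.

\subsection{Converse}
The proof simulates all $k$ decoders together, interleaving their rounds, and
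uses their actions to compress the source.

A \emph{schedule} $\sigma$ is an ordering of the $kr$ \emph{events}
$(\theta,j)\in[1,k]\times[1,r]$ in which $(\theta,j)$ precedes $(\theta,j+1)$.
For $s=(s_1,\ldots,s_k)\in[1,r]^k$, the \emph{opening} of $s$ is the earliest of
the events $(\theta,s_\theta)$. Let $K(s,\sigma)$ be the number of indices
$\theta$ such that $s_\theta=1$ or $(\theta,s_\theta-1)$ precedes the opening.
The index of the opening is always counted, so $1\le K\le k$.

\begin{lemma}
\label{lem:schedule}
For every random schedule $\sigma$, we have
$\rho(k,r)\ge\min_{s}\E[K(s,\sigma)]$.
\end{lemma}
\begin{proof}
Let $X=(G_1,\ldots,G_k,V)$ be uniform on $\{0,1\}^k\times\{0,1\}^\Lambda$, where
$\Lambda>2k$. Machine $\theta$ has two free actions, 0 and 1. It returns $X$ if
the action equals $G_\theta$, and an erasure otherwise. The choice $A=G_\theta$
shows that $R_\theta\le1$. Also $R_\theta>0$, because an action independent of
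$X$ gives an erasure with probability $1/2$.

Consider a sequence of lossless codes with $r$ rounds and rate $R$. Since
$K\le k$, we may assume $R\le k$. Let $G=(G_{\theta,i})$ be the array of the $nk$
source bits to be guessed. Let $E_{\theta,i}=A_{\theta,i}\oplus G_{\theta,i}$ be
the guessing errors, and let $\pi_\theta=\frac1n\sum_i\Pr[E_{\theta,i}=1]$.

\emph{Most guesses are correct.} Given $M$, $G$ and the earlier outputs of
decoder $\theta$, it is known whether its next output is an erasure. If it is
not, it takes at most $2^\Lambda$ values. By Fano's inequality,
\begin{align}
n\Lambda-o(n)\le I(V^n;M,Y_\theta^n|G)\le nR+n\Lambda(1-\pi_\theta).
\end{align}
Hence $\pi_\theta\le k/\Lambda+o(1)$. The array $E$ then has entropy at most
$nkh_2(k/\Lambda)+o(n)$, and
\begin{align}
H(G|M,E,V^n)\ge nk-nR-nkh_2(k/\Lambda)-o(n).
\label{eq:Hlow}
\end{align}

\emph{Correct guesses compress $G$.} Fix a schedule. A simulator knows
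$(M,E,V^n)$ and reads further bits from a tape. It starts by computing the
positions and actions of the first round of every decoder. Whenever it learns an
action $A_{\theta,i}$, it also learns
$G_{\theta,i}=A_{\theta,i}\oplus E_{\theta,i}$.

At event $(\theta,j)$, the simulator takes the positions probed by decoder
$\theta$ in round $j$. It reads from the tape, in a fixed order, all bits of $G$
at these positions that it does not yet know. It now knows $X_i$ there, and hence
the outputs of that round. If $j<r$, it computes the positions and actions of
round $j+1$ of decoder $\theta$. After the last event it knows $G$. The simulator
is deterministic and stops by itself, so the tapes form a prefix-free code for
$G$ given $(M,E,V^n)$.

Let $s_\theta(i)$ be the round in which decoder $\theta$ probes position $i$. The
vector $s(i)$ is a function of $X^n$ and does not depend on the schedule. Bits of
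position $i$ are read only at the opening of $s(i)$, and at that time
$K(s(i),\sigma)$ of them are already known. Therefore
\begin{align}
H(G|M,E,V^n)\le nk-\sum_{i=1}^n\E[K(s(i),\sigma)].
\label{eq:Hup}
\end{align}

Average \eqref{eq:Hup} over $\sigma$, drawn independently of the source, and
compare with \eqref{eq:Hlow}. This gives
$R\ge\min_s\E[K(s,\sigma)]-kh_2(k/\Lambda)$. Since $0<R_\theta\le1$, letting
$\Lambda\to\infty$ proves the lemma.
\end{proof}

It remains to choose the schedules.

\emph{General $k$ and $r$.} Let $\xi_1,\ldots,\xi_k$ be independent exponential
random variables of mean one, and place event $(\theta,j)$ at time
$j/\xi_\theta$. Fix $s$, and put $\zeta_\theta=\xi_\theta/s_\theta$ and
$\zeta_{-\theta}=\max_{\theta'\ne\theta}\zeta_{\theta'}$. Almost surely, the
index $\theta$ is counted in $K$ exactly when
$\xi_\theta>(s_\theta-1)\zeta_{-\theta}$. Given the other variables, this event
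has probability
\begin{align}
e^{-(s_\theta-1)\zeta_{-\theta}}
=e^{\zeta_{-\theta}}\Pr[\zeta_\theta>\zeta_{-\theta}\mid\zeta_{-\theta}].
\end{align}
Exactly one index satisfies $\zeta_\theta>\zeta_{-\theta}$. For that index,
$\zeta_{-\theta}$ is the second largest value $\zeta_{(2)}$. Summing over
$\theta$ gives
\begin{align}
\E[K(s,\sigma)]=\E\big[e^{\zeta_{(2)}}\big]\ge\E\big[e^{\xi_{(2)}/r}\big]
=\prod_{j=2}^k\frac1{1-1/(jr)}.
\end{align}
The last equality holds because the second largest of $k$ unit exponentials is a
sum of independent exponentials with means $1/2,\ldots,1/k$. The product is at
least $\exp(\frac1r\sum_{j=2}^k\frac1j)\ge((k+1)/2)^{1/r}$, and it equals $k$
when $r=1$. This proves \eqref{eq:rho} and $\rho(k,1)=k$.

\emph{Two rounds.} Place the events $(\theta,1)$ first, in uniformly random
order. Suppose that $m$ coordinates of $s$ equal one. These are always counted.
Each other index is counted with probability $1/(m+1)$. Hence
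$\E[K]=m+(k-m)/(m+1)$.

\emph{Two decoders.} Draw $j$ uniformly from $[0,r-1]$. Schedule the first $j$
events of decoder 1, then all events of decoder 2, then the rest. If $j=s_1-1$,
both indices are counted. Hence $\E[K]\ge1+1/r$, which completes
\eqref{eq:exact}.

\emph{Fixed order.} The bounds \eqref{eq:Hlow} and \eqref{eq:Hup} also hold with
$r=n$, and now $s_\theta(i)=i$ for all $\theta$. Sorting the events by round
gives $K(s(i),\sigma)=k$ for every $i$. Thus $R\ge k-kh_2(k/\Lambda)$, and the
supremum is $k$. This completes the proof of Theorem~\ref{thm:rounds}.

\section{Example}
\label{sec:example}
Let $X$ be the location of a target, uniform on a $q\times q$ grid with $q\ge2$.
Decoder 1 can scan one row and decoder 2 one column, at no cost. A scan returns
$X$ if the target lies on the scanned line, and an erasure otherwise. The
machines are deterministic, so $I(X;Y|A)=H(Y|A)$.

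If the actions are independent of the source, plain binning needs the rate
$\frac{q-1}q\log(q(q-1))$.

For a single decoder, a scan has $q+1$ possible outcomes, so
$H(Y|A)\le\log(q+1)$. Equality holds when $A$ is uniform, each cell of the
scanned line has posterior probability $1/(q+1)$, and the remaining probability
is spread evenly. Hence
\begin{align}
R_1=R_2=2\log q-\log(q+1).
\label{eq:exind}
\end{align}

For two one-round decoders, condition on the pair $A$ of scanned lines and put
$Z=1+2\sqrt{q-1}$. Define a pmf $Q_\theta$ on the outcomes of scan $\theta$. It
gives $1/Z$ to the intersection of the two lines, $1/(Z\sqrt{q-1})$ to each other
cell of line $\theta$, and $\sqrt{q-1}/Z$ to the erasure. For every target
location, $Q_1(Y_1)Q_2(Y_2)\ge Z^{-2}$. Therefore
$H(Y_1|A)+H(Y_2|A)\le2\log Z$. Both entropies equal $\log Z$ when $A$ is uniform
and the posterior of $X$ gives these same probabilities to the cells of the two
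lines. By Lemma~\ref{lem:chia},
\begin{align}
R^{(1)}=2\log q-\log\big(1+2\sqrt{q-1}\big).
\end{align}

For $q=17$, plain binning needs $7.612$ bits per symbol and the best common
one-round code needs $5.005$. Free-order decoders need only the rate
\eqref{eq:exind}, which is $4.005$. The chain \eqref{eq:chain} attains it up to a
factor $1+1/r$. The encoder of Theorem~\ref{thm:lossless} attains it without
knowing that the source letters are arranged in a grid.

\section{Conclusion}
We have shown that, in finite-alphabet memoryless models with free probing order,
an optimal lossless encoder need not know the source distribution, the machine or
the budget. In the lossy case, the single-letter rate of a given test channel is
achievable for all machines at once. With $k$ lossless decoders and $r$ rounds,
the worst-case loss is a factor $k^{(1+o(1))/r}$.

The hash functions used here are unstructured, and we make no claim about
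computational efficiency or about the optimality of the redundancy exponents. The
exact value of $\rho(k,r)$ for general $k,r\ge3$ is left open, as is lossy coding
for decoders that require different test channels.

\appendices

\section{Proof of Proposition~\ref{prop:conv}}
\label{app:conv}
We may assume that one position is probed per round. Let $\tilde X_t$,
$\tilde A_t$ and $\tilde Y_t$ be the source symbol, action and output of round
$t$. Write $\tilde Y_t=\psi(\tilde X_t,\tilde A_t,Z_t)$, where the $Z_t$ are
i.i.d., finite-valued and independent of $(X^n,M)$. Let $Q$ be uniform on $[1,n]$
and independent of everything else, and put
$(X,A,Y)=(\tilde X_Q,\tilde A_Q,\tilde Y_Q)$. Since $\tilde X^n$ is a
rearrangement of $X^n$, we have $X\sim P_X$. Also, $Y$ is generated from $(X,A)$
by $W$, and $\E[\Delta(A)]\le C$.

We start from
\begin{align}
I(X^n;M)=nH(X)-I(X^n;\tilde Y^n|M)-H(X^n|M,\tilde Y^n).
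\label{eq:split}
\end{align}
The action $\tilde A_t$ is a function of $(M,\tilde Y^{t-1})$, so
\begin{align}
I(X^n;\tilde Y^n|M)\le\sum_t\big(H(\tilde Y_t|\tilde A_t)
-H(\tilde Y_t|\tilde X_t,\tilde A_t)\big)\le nI(X;Y|A).
\label{eq:gain}
\end{align}
The lossless bound follows from \eqref{eq:split}, \eqref{eq:gain}, \eqref{eq:RC}
and Fano's inequality.

For the lossy bound, let $\Omega_t$ be the collection of pairs $(i,X_i)$ over the
positions $i$ that are still unprobed after round $t$. This set of positions is
determined by $(M,\tilde Y^{t-1})$. Define
\begin{align}
U_t=(M,\tilde Y^{t-1},\Omega_t,Z_{t+1},\ldots,Z_n).
\end{align}
The action $\tilde A_t$ is a function of $U_t$. The noise $Z_t$ is independent of
$(U_t,\tilde X_t)$. The pair $(U_t,\tilde Y_t)$ determines all later rounds, and
hence the reconstruction of $\tilde X_t$. Thus $U=(U_Q,Q)$ is feasible in the
minimization defining $R(D,C)$.

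The probing order is a function of $(M,\tilde Y^n)$, so
\begin{align}
H(X^n|M,\tilde Y^n)
&=\sum_tH(\tilde X_t|M,\tilde Y^n,\tilde X_{t+1},\ldots,\tilde X_n)\nonumber\\
&\le\sum_tH(\tilde X_t|M,\tilde Y^t,\Omega_t)
=\sum_tH(\tilde X_t|U_t,\tilde Y_t)=nH(X|U,Y).
\label{eq:resid}
\end{align}
The inequality holds because $\Omega_t$ is a function of the variables
conditioned on in the first line. The next equality holds because
$(Z_{t+1},\ldots,Z_n)$ is independent of $(X^n,M,Z_1,\ldots,Z_t)$. Combining
\eqref{eq:split}, \eqref{eq:gain} and \eqref{eq:resid} gives
\begin{align}
\tfrac1nI(X^n;M)\ge H(X)-I(X;Y|A)-H(X|U,Y)=I(X;A)+I(X;U|A,Y)\ge R(D,C).
\end{align}

\section{Error Analysis for Theorem~\ref{thm:main}}
\label{app:main}
Throughout, $n$ exceeds an absolute constant. All alphabets that occur have at
most $n^{1/9}\le N^{1/4}$ letters, so each has at most $2^\nu$ types of length
$N$. We use three standard facts.
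\begin{enumerate}
\item A conditional type class of empirical conditional entropy $\hat H$ has
between $2^{N\hat H-\nu}$ and $2^{N\hat H}$ elements \cite[Lemma 2.5]{ck}.
\item If two pmfs on $q$ letters are at distance $t\le1/2$, then
\cite[Lemma 2.7]{ck}
\begin{align}
|H(P)-H(P')|\le t\log(q/t).
\label{eq:cont}
\end{align}
At distance at most $3\gamma$, entropies thus differ by at most $2\delta$, and
conditional entropies by at most $4\delta$.
\item The type of $N$ independent symbols from $q$ letters is farther than
$\gamma$ from its mean with probability at most $2^qe^{-N\gamma^2/2}$. This
follows by applying Hoeffding's inequality to each subset of the letters.
\end{enumerate}

\subsection{Typicality}
Fix a source, a machine and an action map allowed by the theorem. In the ideal
experiment, let $\by_b$ be the output of block $b$ under the actions
$\eta(\bu_b)$. Let $\mathcal G_b$ be the event that the type of $\bx_b$ is within
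$\gamma$ of $P_X$ and the joint type of $(\bx_b,\bu_b,\by_b)$ is within $3\gamma$
of $P_{X,U,Y}$.

The rounding in the definition of a shell moves a joint type by at most
$|\cX||\cU|/N\le\gamma$. The first condition of $\mathcal G_b$ therefore puts the
type of $(\bx_b,\bu_b)$ within $2\gamma$ of $P_{X,U}$. By facts 1 and 2, it also
implies that $\cT(\bx_b)$ is large. Apply fact 3 to $\bx_b$, and then to the
triples $(x,u,y)$ of the block given $(\bx_b,\bu_b)$. For every choice of the
hash functions, this gives
\begin{align}
\Pr[\mathcal G_b^c]\le2\cdot2^{N^{1/4}}e^{-\sqrt N/2}.
\label{eq:atyp}
\end{align}

\subsection{Random Hash Functions}
Let $\mathcal F_b$ be the event that the header of $F_{\theta,b}$ is longer than
$\ell$, or that the minimization in Algorithm~\ref{alg:dec}, run on the correct
$\ell$ bits and on $\by_b$, does not return $\bu_b$.

Draw the functions $g_b$ independently and uniformly. In
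Algorithm~\ref{alg:enc}, the description $\bu_b$ depends only on $X^n$ and on the
$g_{b'}$ with $w_0(b')<w_0(b)$. Hence $g_b$ is independent of
$(\bx_b,\bu_b,\by_b)$.

On $\mathcal G_b$, the header has at most $N(H(A)+2\delta)+\nu+1$ bits. By
\eqref{eq:ell}, the number of available hash bits is at least
\begin{align}
N(H(U|A,Y)+5\delta)-\nu-1>0.
\end{align}
With $\ba=\eta_\theta(\bu_b)$, the number of sequences $\bu$ with
$\eta_\theta(\bu)=\ba$ and $\hat H(\bu|\ba,\by_b)\le\hat H(\bu_b|\ba,\by_b)$ is at
most $2^{\nu+N(H(U|A,Y)+4\delta)}$. The probability that one of them other than
$\bu_b$ matches the hash bits is therefore at most $2^{2\nu+1-N\delta}$. Together
with \eqref{eq:atyp}, this gives
\begin{align}
\E_g\Pr[\mathcal F_b\mid g]\le2^{-\sqrt N/2},\qquad g=(g_b)_{b\in\cB}.
\label{eq:avg}
\end{align}

\subsection{One Choice for All Sources and Machines}
Identify $\cY$ with $[1,|\cY|]$. Whether $\mathcal F_b$ occurs for a given pair
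$(x^n,\by)$ is determined by $g$ and by $(b,\theta,\ell,|\cY|)$. It does not
otherwise depend on $P_X$ or $W$.

Let the \emph{profile} $\tau$ of the pair consist of the type of $x^n$ and the
joint type of $(\bx_b,\bu_b,\by)$. In the ideal experiment, the probability of
the pair is a number $p_\tau$ determined by $\tau$, $P_X$, $W$ and $\eta$. Let
$m_\tau(g)$ be the number of pairs of profile $\tau$ for which $\mathcal F_b$
occurs. Then
\begin{align}
\Pr[\mathcal F_b\mid g]=\sum_\tau m_\tau(g)\,p_\tau,
\end{align}
and the counts $m_\tau(g)$ do not depend on $P_X$ or $W$.

The number $\Gamma$ of tuples $(b,\theta,\ell,|\cY|,\tau)$ satisfies
\begin{align}
\Gamma\le\sqrt n\cdot k\cdot\bar\ell\cdot n^{1/9}\cdot(n+1)^{n^{1/9}}2^\nu
=2^{O(n^{1/8}\log n)}.
\end{align}
By Markov's inequality and a union bound, there is a choice $g^*$ with
$m_\tau(g^*)\le2\Gamma\,\E_g[m_\tau(g)]$ for all tuples. It depends only on the
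data given to the encoder. By \eqref{eq:avg},
\begin{align}
\Pr[\mathcal F_b\mid g^*]\le2\Gamma\,2^{-\sqrt N/2}
\end{align}
for every block and every allowed source, machine and action map.

With $g^*$, the probability that $\mathcal G_b^c\cup\mathcal F_b$ occurs for some
block is at most $\sqrt n\,(2\Gamma+1)2^{-\sqrt N/2}\le2^{-n^{1/5}}$. Outside
this event all shells are large, so the omitted bits are indeed zero. The real
decoder then coincides with the ideal one. It takes the actions $\eta(\bu_b)$ and
outputs $\bu_b\in\cT(\bx_b)$ in every block, which gives item 1 of the theorem.
Including the leftover positions, the overall joint type is within
$3\gamma+2/\sqrt n=O(n^{-1/8})$ of $P_{X,U,Y}$. This gives item 2.

\end{document}
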